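# Learning Self-Enforcing Policies from Data: Mixing Time, Hidden States and the Number of Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision model fitted on aggregated states depends on the policy that produced the data. Sun (2003) called a policy *self-enforcing* if it is optimal in the model fitted to its own steady state. He proved that such policies exist and left open how to find one. We give learning procedures for this problem, and lower bounds that apply to every algorithm.

Fix $k$ aggregated states, $n$ actions and a discount factor, and let $d=k(n-1)$. We assume bounded rewards, and that every policy mixes within $\tau$ periods and visits each aggregated state with frequency bounded below. For large $\tau$, small $\varepsilon$ and arbitrarily many hidden states, the worst-case number of periods needed to find an $\varepsilon$-self-enforcing policy in $b$ batches is, up to logarithmic factors,

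$$\tau^{1+\beta_b/2}\,\varepsilon^{-2},\qquad \beta_b=(d^{-1}+\dots+d^{-b})^{-1}.$$

With unlimited batches it is $\tau^{(d+1)/2}\varepsilon^{-2}$.

With at most $m$ hidden states, a computationally inefficient procedure needs only $\tilde O(m\tau^3\varepsilon^{-4})$ periods, with no observability assumption. The exponent of $m$ cannot be lowered in any bound whose degree in $\tau$ is independent of $d$. For large $d$, no fixed number of batches matches this procedure, because the $b$-batch lower bound already holds with $\tilde O(\tau^2)$ hidden states.

# Chapter 1. Introduction

## 1.1 Objectives and Results

In the catalog mailing problem of Sun 2003 [15], a firm groups customer histories into discrete states, estimates a Markov model on them, and optimizes it. Each discrete state contains many hidden "true" states, whose mixture depends on the mailing policy. Changing the policy therefore changes the model. Sun considered *batch online learning*, which alternates data collection with optimization, and proved that it has fixed points, the self-enforcing policies. Of the four questions in his Section 3.3.4, he ranked first the problem of finding such a policy from accumulated data.

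This paper measures how much data that takes. We fix the aggregated states, the actions, the discount factor, and a lower bound on the frequency of each aggregated state. A policy then has $d$ free parameters. We assume that every policy mixes within $\tau$ periods, and take $\tau$ large and the tolerance $\varepsilon$ small. All bounds are worst case and omit logarithmic factors.

1. *Arbitrary hidden information* (Theorem 11). With unlimited batches, $\tau^{(d+1)/2}\varepsilon^{-2}$ periods are necessary and sufficient. We also find the exact exponent for each fixed number of batches. One batch needs $\tau^{1+d/2}\varepsilon^{-2}$ periods, so all further adaptation is worth a factor of $\sqrt\tau$.

2. *Bounded hidden information* (Theorem 12(a), (b)). With at most $m$ true states, $\min\{m^2\tau\varepsilon^{-2},\,m\tau^3\varepsilon^{-4}\}$ periods suffice, although our procedure is not computationally efficient. For $m\ge\tau^3$, at least $\min\{m\tau^{-3/2},\,\tau^{(d+1)/2}\}\,\varepsilon^{-2}$ are necessary.

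3. *The value of continued learning* (Theorem 12(c)). On systems with about $\tau^2$ true states, unlimited batches need at most $\tau^5\varepsilon^{-2}$ periods. Any fixed number of batches needs at least $\tau^{(d+1)/2}\varepsilon^{-2}$.

## 1.2 Structure of the Paper

Chapter 2 reviews earlier work and defines the problem. Chapter 3 presents two learning procedures. Chapter 4 proves the lower bounds and assembles the theorems, and Chapter 5 concludes. A topological construction is deferred to Appendix A.

# Chapter 2. The Learning Problem

## 2.1 Literature review

### 2.1.1 Reinforcement learning

Besides Sun 2003 [15], fixed points of this kind appear in Perkins and Pendrith 2002 [12] for Q-learning and Sarsa, in Van Roy 2006 [16] for state aggregation, and in Esponda and Pouzo 2021 [6] as Berk–Nash equilibria. Finite-sample guarantees such as Zou, Xu and Liang 2019 [17] require the policy to respond only weakly to the estimates. Satpathy 2026 [14] gives conditions for convergence of coarse Q-learning, and examples in which it cycles around a unique equilibrium. We know of no earlier matching upper and lower bounds on the data needed to find these fixed points.

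Peshkin and Mukherjee 2001 [13] showed that likelihood ratios evaluate a smooth $d$-parameter policy class at a cost growing as the horizon to the power $d/2$. Our Lemma 1 is a local form of their idea.

### 2.1.2 Fixed point computation

With *exact* function values, finding a Brouwer fixed point on a grid of side $r$ takes $\Theta(r^{d-1})$ queries for $d\ge2$ (Hirsch, Papadimitriou and Vavasis 1989 [9]; Chen and Deng 2008 [4]; Chen and Teng 2007 [5]). Brânzei and Li 2022 [2] obtained $\Theta(r^{\beta_b})$ for $b$ rounds. We borrow the encoding of paths as vector fields from [9], and the parity search and nested paths from [4] and [2].

Our learner sees only a noisy trajectory and may spread its effort thinly over many policies. We must therefore show that the costs of search, noise and mixing multiply. The proof for unlimited batches hides a path in a random circulation. Its comparison of instances with one and with three solutions follows the idea used by Göös and Rubinstein 2018 [8].

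Our second procedure is related to Goldberg and Roth 2016 [7], who find equilibria of concisely described games with few payoff queries. It also uses exponential weights (Cesa-Bianchi and Lugosi 2006 [3]) and sparsification by sampling (Althöfer 1994 [1]).

## 2.2 Overview of model and notations

Fix $k\ge1$, $n\ge2$, a discount factor $\alpha\in[0,1)$ and $\kappa\in(0,1/k]$. Put $d=k(n-1)$.

A *system* has a finite set $S$ of true states, partitioned into aggregated states $S_1,\dots,S_k$. Each action $a\in\{1,\dots,n\}$ has a transition matrix $P_a$ and a reward vector $g_a\in[0,1]^S$. A *policy* $\lambda$ takes action $a$ in aggregated state $i$ with probability $\lambda_{ia}$. We write $\Lambda$ for the set of policies and $P_\lambda$ for the transition matrix under $\lambda$.

Let $\mathcal E(\tau,m)$ be the class of systems with $|S|\le m$ in which every $P_\lambda$ has a steady state $p_\lambda$ satisfying

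$$\max_s\|P_\lambda^\tau(s,\cdot)-p_\lambda\|_{TV}\le\tfrac14,\qquad \min_i p_\lambda(S_i)\ge\kappa. \tag{2.1}$$

We allow $m=\infty$, meaning no bound on $|S|$. By (2.1), $P_\lambda^\tau$ contracts total variation distance by a factor $1/2$. Suppose each row of a stochastic matrix $P'$ is within total variation $\eta$ of the same row of $P_\lambda$. Any steady state $p'$ of $P'$ then satisfies $\|p'-p_\lambda\|_{TV}\le\tau\eta+\frac12\|p'-p_\lambda\|_{TV}$, so

$$\|p'-p_\lambda\|_{TV}\le2\tau\eta. \tag{2.2}$$

**The fitted model.** For $1\le j\le k$ define

$$f_{ia0}(s)=1\{s\in S_i\}\,g_a(s),\qquad f_{iaj}(s)=1\{s\in S_i\}\,P_a(s,S_j).$$

Let $F(\lambda)$ be the array with entries $F_{iaj}(\lambda)=p_\lambda^Tf_{iaj}$, $0\le j\le k$. It belongs to the compact convex set $\mathcal F$ of arrays with entries in $[0,1]$ and

$$\sigma_{ia}:=\sum_{j\ge1}F_{iaj}\ge\max\{\kappa,F_{ia0}\}.$$

Each $F\in\mathcal F$ defines an aggregated model with rewards $F_{ia0}/\sigma_{ia}$ and transition probabilities $F_{iaj}/\sigma_{ia}$. Let $Q(i,a)$ be the discounted profit-to-go in this model from taking action $a$ in state $i$ and then following $\lambda$. Set

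$$\Gamma(F,\lambda)=\max_i\Big[\max_aQ(i,a)-\sum_a\lambda_{ia}Q(i,a)\Big].$$

Both $Q$ and $\Gamma$ are Lipschitz on $\mathcal F\times\Lambda$, with constants polynomial in $k,n,1/\kappa,1/(1-\alpha)$. This is because the denominators are at least $\kappa$, and $\|(I-\alpha P)^{-1}\|_\infty\le1/(1-\alpha)$ for stochastic $P$.

A policy is *$\varepsilon$-self-enforcing* if $\Gamma(F(\lambda),\lambda)\le\varepsilon$. The case $\varepsilon=0$ is the equilibrium-optimality condition (3.9)–(3.11) of [15].

**Learners.** A learner knows the class, controls an unknown system for at most $N$ periods, and outputs a policy. It sees each aggregated state as it occurs, and may use any randomized, history-dependent rule. A *$b$-batch learner* divides time into at most $b$ consecutive batches and sees the rewards of a batch only at its end. For $b=\infty$ there is no restriction.

Let $N_b(\tau,m,\varepsilon)$ be the least $N$ for which some $b$-batch learner outputs an $\varepsilon$-self-enforcing policy with probability at least $2/3$, for every system in $\mathcal E(\tau,m)$ and every initial state.

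**Conventions.** Throughout, $\tau\ge\tau_0$ and $\varepsilon\le\varepsilon_0$. These thresholds and the positive constants $c,C$ depend only on $k,n,\alpha,\kappa,b$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log(\tau/\varepsilon)$, and of $\log m$ when $m$ appears in the bound. We write $|\cdot|$ for the Euclidean norm.

Put $\beta_b=(d^{-1}+\dots+d^{-b})^{-1}$ and $\beta_\infty=d-1$. For finite $b$ and a power of two $r$, let $r_j$ be the largest power of two not exceeding $r^{a_j}$, where $a_j=\beta_b\sum_{i=1}^{b-j}d^{-i}$. Since $da_{j-1}-a_j=\beta_b$,

$$r=r_0\ge r_1\ge\dots\ge r_b=1,\qquad r_{j-1}^d/r_j=\Theta(r^{\beta_b}). \tag{2.3}$$

## 2.3 A Toy Example

Take one aggregated state, and let the true state record whether a catalog was mailed last period. Mailing earns $1$ if none was, and $0$ otherwise. Not mailing earns $1/2$. Under mailing rate $x$, the fitted reward of mailing is $1-x$. Repeated fitting and optimizing, started away from $x=1/2$, alternates between $x=0$ and $x=1$. The only self-enforcing policy is $x=1/2$. A learner thus has to do more than follow its latest model.

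# Chapter 3. Two Batch Online Learning Procedures

## 3.1 Introduction

Both procedures collect data in episodes. Let $\zeta=c_0\varepsilon$ for a sufficiently small constant $c_0$, and let $H=\tau\lceil\log_2(1/\zeta)\rceil$.

An *episode under $\lambda$* follows $\lambda$ for $H$ periods and then takes one uniformly random action. Suppose this action is $a$, is taken in aggregated state $i$, earns $g$, and leads to aggregated state $j$. We record the array $Z$ with $Z_{ia0}=ng$, $Z_{iaj}=n$, and zeros elsewhere. By (2.1),

$$\|E[Z\mid\text{past}]-F(\lambda)\|_\infty\le\zeta. \tag{3.1}$$

## 3.2 Arbitrarily Many True States

We parameterize policies by $\theta\in[0,1]^d$, with one coordinate for each pair $(i,a)$, $a<n$. In aggregated state $i$, toss $n-1$ independent coins with head probabilities $x_{ia}=\sin^2(\pi\theta_{ia}/2)$. Take the action indexed by the first head, or action $n$ if there is none. This defines $\lambda(\theta)$, and every policy arises in this way.

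Let $r$ be the power of two in $[\sqrt H,2\sqrt H)$, and cut $[0,1]^d$ into $r^d$ closed *cells*. We also use a fine grid of spacing $1/K$, where $K$ is the least multiple of $r$ with $K\ge\tau/\zeta$.

**Lemma 1.** *Fix a constant $C'$ and a cell. Run $O(\varepsilon^{-2}\log(\tau/\varepsilon))$ episodes under the policy at the center of the cell. Whatever the past, with probability at least $1-(\varepsilon/\tau)^{C'}$ they give estimates $\hat F(\theta)\in\mathcal F$ with $\|\hat F(\theta)-F(\lambda(\theta))\|_\infty\le4\zeta$ at all grid points of the cell.*

**Proof.** Consider one coin, with head probability $x_0=\sin^2t_0$ at the center and $x=\sin^2t$ at $\theta$. We have $|t-t_0|\le\pi/(4r)$ and $\sin2t_0\ge\sin(\pi/(2r))\ge1/r$. Hence $\sin(t+t_0)\le2\sin2t_0$, and

$$|x-x_0|=|\sin(t-t_0)|\sin(t+t_0)\le\frac\pi r\sqrt{x_0(1-x_0)}.$$

The likelihood ratio of one toss therefore has conditional second moment at most $1+\pi^2/r^2$. The product $\omega_\theta$ of these ratios over an episode has second moment at most $(1+\pi^2/r^2)^{nH}\le e^{\pi^2n}$. By (3.1), each entry of $\omega_\theta Z$ has conditional mean within $\zeta$ of the corresponding entry of $F(\lambda(\theta))$.

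Average this entry over a group of $C/\zeta^2$ episodes. By Chebyshev's inequality for martingale differences, the error is at most $2\zeta$ with conditional probability at least $3/4$. Take the median over $C\log(\tau/\varepsilon)$ groups. Azuma's inequality and a union bound make all entries at all grid points accurate with the stated probability. Projecting onto $\mathcal F$ in the maximum norm at most doubles the error. ∎

We call this an *experiment* on the cell. Number the coordinates $j=1,\dots,d$. For the coordinate $j$ of the pair $(i,a)$, let

$$A_j(\theta)=Q(i,a)-\max_{a'>a}Q(i,a'),$$

computed from $F(\lambda(\theta))$ and $\lambda(\theta)$. Let $\hat A_j(\theta)$ be the same quantity computed from the first estimate obtained at $\theta$. Say that $j$ *points down* at $\theta$ if $\theta_j=1$, or if $\theta_j>0$ and $\hat A_j(\theta)\le0$. Label $\theta$ by the least coordinate that points down, or by $0$ if there is none.

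Triangulate the fine grid in the standard way (Kuhn 1960 [10]). Call a simplex *complete* if it carries all the labels $0,\dots,d$.

**Lemma 2.** *If the estimates are as in Lemma 1, the vertex $\theta$ labeled $0$ in a complete simplex gives an $\varepsilon$-self-enforcing policy.*

**Proof.** We have $|\hat A_j-A_j|\le C\zeta$. By (2.2), $A_j$ varies by at most $C\tau/K\le C\zeta$ over the simplex.

Since $j$ does not point down at $\theta$, either $x_j=0$ or $A_j(\theta)\ge-C\zeta$. Since it points down at another vertex, either $1-x_j\le C\zeta$ or $A_j(\theta)\le C\zeta$. Writing $A^\pm$ for positive and negative parts, we get

$$x_jA_j^-+(1-x_j)A_j^+\le C\zeta.$$

Fix $i$. Let $e_a$ be $\max_{a'\ge a}Q(i,a')$ minus the expected $Q$-value of the action chosen by coins $a,\dots,n-1$ alone. Then $e_n=0$, and for $j=(i,a)$,

$$e_a=x_jA_j^-+(1-x_j)A_j^++(1-x_j)e_{a+1}.$$

Thus $e_1\le Cn\zeta\le\varepsilon$. ∎

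**Proposition 3.** *For each $b\in\{1,2,\dots,\infty\}$, $N_b(\tau,\infty,\varepsilon)=\tilde O(\tau^{1+\beta_b/2}\varepsilon^{-2})$. For $b=\infty$, $O(\log(\tau/\varepsilon))$ batches suffice.*

**Proof.** A *door* is a $(d-1)$-simplex labeled $0,\dots,d-1$. Call a box *odd* if its boundary contains an odd number of doors. A $d$-simplex has an odd number of doors exactly when it is complete. So a box is odd exactly when it contains an odd number of complete simplices.

The whole cube is odd. Label $j$ does not occur where $\theta_j=0$, and label $0$ does not occur where some $\theta_j=1$. Hence all boundary doors lie in the face $\theta_d=0$. They are the complete simplices of that face, whose labels obey the same two rules. Their number is odd by induction on the dimension.

Start with the whole cube. In batch $j$, cut the current odd box, of side $r_{j-1}$ cells, into boxes of side $r_j$. Run an experiment on each cell of the current box that touches the boundary of a smaller box. There are at most $2d\,r_{j-1}^d/r_j$ such cells. Shared doors are counted twice, so some smaller box is odd, and we keep it. At the end we hold a fully labeled odd cell, and Lemma 2 applies.

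For finite $b$, the sides (2.3) give $O(r^{\beta_b})$ experiments. For $b=\infty$, the sides $r_j=r/2^j$ give $O(r^{d-1}\log r)$. Each experiment takes $\tilde O(\tau\varepsilon^{-2})$ periods, and $r=\tilde O(\sqrt\tau)$. For $C'$ large, all experiments succeed with probability at least $2/3$. ∎

## 3.3 A Bounded Number of True States

The second procedure always plays a policy that is self-enforcing for its current forecast of the map $F$. If that policy is far from self-enforcing in the real system, the forecast is wrong at the very policy being played, and the data correct it. The number of corrections is controlled by the size of a cover of the class.

Write $F^E$ for the map $F$ of a system $E$. In this section all constants, including $1/c_0$, are polynomial in $k,n,1/\kappa,1/(1-\alpha)$.

**Lemma 4.** *For finite $m$ there is a finite set $\mathcal M\subset\mathcal E(\tau,m)$ with*

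$$\log|\mathcal M|=\tilde O(\min\{m^2,\ m\tau^2\varepsilon^{-2}\})$$

*such that each system in $\mathcal E(\tau,m)$ satisfies $\sup_\lambda\|F(\lambda)-F^E(\lambda)\|_\infty\le C\zeta$ for some $E\in\mathcal M$.*

**Proof.** We give each system a sketch that determines $F$ to within $C\zeta$, and keep one system for each sketch that occurs. A sketch contains the partition of $S=\{1,\dots,|S|\}$, the rewards rounded down to multiples of $\zeta$, and a description of the transitions.

For the first bound, round the transition probabilities down to multiples of $\zeta/(m\tau)$ and apply (2.2).

For the second, take a $(\zeta/\tau)$-net $\Lambda_0$ of $\Lambda$, with $\log|\Lambda_0|=O(\log(\tau/\varepsilon))$. For $\lambda\in\Lambda_0$ and $f=f_{iaj}$, put

$$\varphi=\sum_{t\ge0}\big(P_\lambda^tf-(p_\lambda^Tf)\mathbf 1\big).$$

Then $\|\varphi\|_\infty\le2\tau$ and $\varphi-P_\lambda\varphi=f-(p_\lambda^Tf)\mathbf 1$.

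Replace each row of each $P_a$ by the empirical distribution of $q=\tilde O(\tau^2\varepsilon^{-2})$ draws from it. By Hoeffding's inequality, the draws can be chosen so that the resulting matrices satisfy $\|(\hat P_a-P_a)\varphi\|_\infty\le\zeta$ for all these $\varphi$, and likewise for the indicators of $S_1,\dots,S_k$. Put the $\hat P_a$ in the sketch. There are at most $m^{qmn}$ choices.

For $\lambda\in\Lambda_0$, choose a steady state $\hat p$ of $\hat P_\lambda$ as a function of the sketch. Then

$$|\hat p^Tf-p_\lambda^Tf|=|\hat p^T(\hat P_\lambda-P_\lambda)\varphi|\le\zeta.$$

The sketch also determines $f$ to within $\zeta$. So it determines $F$ to within $2\zeta$ on $\Lambda_0$, and by (2.2) to within $C\zeta$ on $\Lambda$. ∎

**Proposition 5.** *For finite $m$, $N_\infty(\tau,m,\varepsilon)=\tilde O(\min\{m^2\tau\varepsilon^{-2},\ m\tau^3\varepsilon^{-4}\})$.*

**Proof.** Choose a constant $\eta>0$ with $2\eta|Z-y|^2\le1$ for all possible $Z$ and all $y\in\mathcal F$. Then $y\mapsto e^{-\eta|Z-y|^2}$ is concave on $\mathcal F$. For $t=1,\dots,T$ do the following.

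1. Give each $E\in\mathcal M$ a probability $w_t(E)$ proportional to $\exp\big(-\eta\sum_{s<t}|Z_s-F^E(\lambda_s)|^2\big)$. Form the forecast $\bar F_t=\sum_Ew_t(E)F^E$.
2. Choose $\lambda_t$ with $\Gamma(\bar F_t(\lambda_t),\lambda_t)=0$.
3. Run one episode under $\lambda_t$ and record $Z_t$.

Step 2 is possible. The map $\bar F_t:\Lambda\to\mathcal F$ is continuous. Send $\lambda$ to the set of policies supported on the maximizers of the $Q$-values of $(\bar F_t(\lambda),\lambda)$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point.

By concavity,

$$e^{-\eta|Z_t-\bar F_t(\lambda_t)|^2}\ge\sum_Ew_t(E)\,e^{-\eta|Z_t-F^E(\lambda_t)|^2}.$$

Multiplying over $t$ and taking logarithms gives, for every $E\in\mathcal M$,

$$\sum_t|Z_t-\bar F_t(\lambda_t)|^2\le\sum_t|Z_t-F^E(\lambda_t)|^2+\eta^{-1}\log|\mathcal M|.$$

Choose $E$ as in Lemma 4 and take expectations. The conditional variances of the $Z_t$ cancel from the two sides. With (3.1) this leaves

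$$\frac1T\sum_t\mathbb E\,|F(\lambda_t)-\bar F_t(\lambda_t)|^2\le C\zeta^2+\frac{C\log|\mathcal M|}T.$$

Take $T=\lceil\zeta^{-2}\log(2|\mathcal M|)\rceil$ and output $\lambda_t$ for a uniformly random $t$. Since $\Gamma$ is Lipschitz and vanishes at the forecast, the expectation of $\Gamma(F(\lambda_t),\lambda_t)$ is at most $C\zeta\le\varepsilon/3$. Markov's inequality gives success probability at least $2/3$, using $(H+1)T$ periods. ∎

# Chapter 4. Limits of Batch Online Learning

## 4.1 Introduction

We build systems whose self-enforcing policies mark the endpoint of a hidden flow, and then bound the cost of finding that endpoint.

Let $V=\{0,\dots,r-1\}^d$, with $r\ge4$. A *flow* is an antisymmetric integer function on pairs of adjacent vertices. It is a *unit flow to $z$* if it is conserved at every vertex once one unit is supplied at $0$ and removed at $z$.

Let $\pi(x,y)$ carry one unit along the path from $x$ to $y$ that corrects coordinates $1,\dots,d$ in order. Suppose $x,y$ are independent and uniform in a box of side $\rho$. On each of the $d$ legs, the other $d-1$ coordinates are independent and uniform. Therefore

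$$\Pr(\text{the path visits a given vertex})\le d/\rho^{d-1}. \tag{4.1}$$

In this chapter we identify $\lambda$ with the point $(\lambda_{ia}-1/n)_{a<n}$ of $\mathbb R^d$. Fix $\delta>0$ such that $\Lambda$ contains the ball of radius $3\delta$ about the origin.

## 4.2 From Flows to Systems

**Lemma 6.** *For each $r$ and integer $M\ge1$ there is a cube $\Omega\subset\Lambda$, tiled by congruent axis-parallel cells $K_x$, $x\in V$, with the following property. Each unit flow to $z$ bounded by $M$ determines a map $v:\mathbb R^d\to\mathbb R^d$ with $|v|\le1$ such that:*

*(a) $v$ is $CMr$-Lipschitz.*

*(b) $\max_{\mu\in\Lambda}\langle v(\lambda),\mu-\lambda\rangle\ge\delta$ for every $\lambda\in\Lambda$ outside the interior of $K_z$.*

*(c) In a cell, $v$ is a fixed function of the position within the cell and the flows across its faces. The unit supplied at $0$ counts as entering through an outer face of $K_0$.*

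*(d) Outside $\Omega$ we have $|y|\ge c/(Mr)$ and $v(y)=v_0(y)$. Here $v_0$ is a fixed map on $\mathbb R^d\setminus\{0\}$ with $|v_0|=1$ and $|v_0(y)-v_0(y')|\le C|y-y'|/|y|$.*

The proof is in Appendix A.

To save true states we use a rounded map $\tilde v$. Assign each point on a common face to one cell by a fixed coordinatewise rule, and let $C_1$ be a large constant. Inside $\Omega$, round the position within the cell to a grid with $\lceil C_1M\rceil$ points per side, and apply $v$. Outside $\Omega$, round each coordinate toward zero to the set

$$\{0\}\cup\{\pm(1+1/C_1)^j/(C_1Mr):j\ge0\},$$

and apply $v_0$. By (a) and (d), $|\tilde v-v|\le C/C_1$.

Put $\gamma=11k\varepsilon/\delta$, which is at most $1/4$. A *query* at $y\in\mathbb R^d$ returns independent bits $Y_{ia}$, with mean $\frac12+\gamma\tilde v_{ia}(y)$ for $a<n$ and mean $\frac12$ for $a=n$.

**Lemma 7.** *There is a constant $c_1$ such that the following holds when $Mr\le c_1\sqrt\tau$. Each unit flow to $z$ bounded by $M$ gives a system that satisfies (2.1) and has at most $C\tau^2(Mr\log\tau)^d$ true states. A $b$-batch learner that finds an $\varepsilon$-self-enforcing policy of these systems in $N$ periods gives an algorithm that finds $z$, with at least the same probability, from at most $4N/\tau$ queries in $b$ rounds.*

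*If $b$ is finite, $M=b+1$, and the flow is a sum of $b+1$ paths $\pi(x,y)$, then $C\tau^2\log^d\tau$ true states suffice.*

**Proof.** Let $h=d\lfloor\tau/(2d)\rfloor$. The aggregated state is drawn uniformly and independently in each period. The true state also contains an age in $\{0,\dots,2h\}$ and a memory. After each period, with probability $1/h$, the age resets to $0$ and the memory is erased. Otherwise the age increases by one, stopping at $2h$.

Ages $0,\dots,h-1$ are divided into $d$ equal stretches, one for each pair $(i,a)$ with $a<n$. During its stretch the system counts the occurrences of that pair and forms

$$\hat\lambda_{ia}=(kd/h)\cdot\text{count}-1/n.$$

On reaching age $h$, it makes a query at $\hat\lambda$ and remembers only the answer $Y$. At ages $h,\dots,2h-1$, action $a$ in aggregated state $i$ earns $Y_{ia}$. All other rewards are zero. At age $2h$ the memory is empty, and the system starts at this age.

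*Mixing.* After $2h\le\tau$ transitions, either a reset has occurred or the age is $2h$. The law of the state is then independent of the initial state. Also $p_\lambda(S_i)=1/k$. So (2.1) holds.

*Self-enforcing policies.* The steady-state probability of a paying age is $w=(1-1/h)^h-(1-1/h)^{2h}\ge3/16$. The fitted transition probabilities all equal $1/k$, and the fitted rewards are $w\,\mathbb EY_{ia}$. Bounding the maximum over $i$ by the average,

$$\Gamma(F(\lambda),\lambda)\ge\frac{w\gamma}k\max_{\mu\in\Lambda}\langle\mathbb E\tilde v(\hat\lambda),\mu-\lambda\rangle.$$

Under $\lambda$ the counts are binomial, and $\mathbb E|\hat\lambda-\lambda|\le C/\sqrt h$. Thus

$$|\mathbb E\tilde v(\hat\lambda)-v(\lambda)|\le C/C_1+CMr/\sqrt h.$$

Take $C_1$ large and $c_1$ small. Outside the interior of $K_z$, Lemma 6(b) then gives $\Gamma\ge3\gamma\delta/(32k)>\varepsilon$. So any $\varepsilon$-self-enforcing policy identifies $z$.

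*Simulation.* An algorithm can generate the aggregated states and the resets itself. It needs a query only when the age reaches $h$, which happens at most $N/h\le4N/\tau$ times. Answers affect only the rewards, so the queries of one batch can be made together at its end.

*Number of states.* The age and the running count take $O(\tau^2)$ values. To evaluate $\tilde v$, it suffices to keep the following for each completed coordinate:

- its geometric rounding, with $O(\log\tau)$ values;
- whether it lies in the range of $\Omega$;
- its rounded position within the cell, with $O(M)$ values;
- its cell index, with $r$ values.

For a sum of $b+1$ paths, the flows across the faces of $K_x$ are determined by how each coordinate of $x$ compares with the same coordinate of $0$ and of the endpoints of the paths. These comparisons take $O(1)$ values and replace the cell index. ∎

We extend queries to arbitrary flows by using the local rule of Lemma 6(c) where it is defined, and $\tilde v=0$ in other cells. All bit means lie in $[1/4,3/4]$, so any two answer distributions have Kullback–Leibler divergence at most $\frac{16}3(2\gamma)^2\le22\gamma^2$.

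Now compare two runs of an algorithm, in which the answers come from different random flows defined on one probability space. Let $D$ count the queries of the first run that fall in a cell where the face flows of the two runs differ. By the chain rule and Pinsker's inequality, the two joint laws of the hidden variables and the transcript are within total variation

$$\sqrt{11\gamma^2\,\mathbb ED}. \tag{4.2}$$

## 4.3 A Fixed Number of Batches

**Proposition 8.** *For finite $b$ and $m\ge C\tau^2\log^d\tau$, we have $N_b(\tau,m,\varepsilon)\ge c\,\tau^{1+\beta_b/2}\varepsilon^{-2}$.*

**Proof.** Let $M=b+1$, and let $r$ be the largest power of two allowed by Lemma 7. Use the sides (2.3), replacing each $r_j$ by $\max\{r_j,4\}$.

Choose $z$ uniformly in $V$. Let $B_j$ be the box containing $z$ in the regular partition of $V$ into boxes of side $r_j$. Given $z$, choose $u_j$ uniformly in $B_j$, independently for $j=1,\dots,b$. Put $u_0=0$ and $u_{b+1}=z$. The flow is

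$$X=\sum_{i=0}^b\pi(u_i,u_{i+1}).$$

Consider an algorithm with at most $T$ queries in $b$ rounds. In an auxiliary run, answer round $j$ from the path stopped at $u_j$. Given $B_b$, the output of this run is independent of $z$. It is therefore correct with probability at most $4^{-d}\le1/4$.

In the auxiliary run, the queries of round $j$ depend on the hidden variables only through $u_1,\dots,u_{j-1}$. Condition on these points and on $B_{j-1}$, which leaves $z$ uniform in $B_{j-1}$. For $i\ge j$, a given vertex lies in $B_i$ with probability at most $(r_i/r_{j-1})^d$. Given $B_i$ as well, $u_i$ and $u_{i+1}$ are independent and uniform in $B_i$. By (4.1), the omitted part of the path visits a given vertex with probability at most

$$\sum_{i=j}^b\Big(\frac{r_i}{r_{j-1}}\Big)^d\frac d{r_i^{d-1}}\le\frac{bd\,r_j}{r_{j-1}^d}\le Cr^{-\beta_b}.$$

By (4.2), the true run succeeds with probability at most $\frac14+\sqrt{C\gamma^2Tr^{-\beta_b}}$. Success with probability $2/3$ thus requires $T\ge c\,r^{\beta_b}\varepsilon^{-2}$. Lemma 7 completes the proof. ∎

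## 4.4 Unlimited Batches

An adaptive algorithm can follow a short path, so we now conceal the path in a random circulation. Let $\ell=\lceil\log_2\tau\rceil$, and suppose $r\le\sqrt\tau$.

**Lemma 9.** *There is a random circulation $W$, bounded by $128d^3\ell^4$, with the following property. For all $u,z,z'\in V$, the laws of*

$$W+\pi(0,z)+\pi(u,z')\qquad\text{and}\qquad W+\pi(0,z')+\pi(u,z)$$

*are within total variation $1/8$.*

**Proof.** A *rectangle* is the unit circulation around an axis-parallel two-dimensional rectangle in $V$, with a fixed orientation. It is *dyadic* if both sides are intervals of the form $[q2^t,(q+1)2^t]$. Let $W=\sum_R\xi_RR$, summed over the dyadic rectangles. The $\xi_R$ are independent and uniform on $\{1,\dots,L\}$, with $L=64d^2\ell^2$.

A dyadic rectangle through a given edge is specified by a second direction, one of at most $\ell$ intervals along the edge, and one of at most $2\ell$ transverse intervals. So $W$ is bounded by $2d\ell^2L$.

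Suppose $x$ and $y$ differ only in coordinate $i$. Write $x^{(j)}$ for $x$ with the coordinates after $j$ set to zero. Then $\pi(0,x)+\pi(x,y)-\pi(0,y)$ is the signed sum, over $j>i$, of the rectangles with corners $x^{(j-1)},x^{(j)},y^{(j)},y^{(j-1)}$. Degenerate rectangles count as zero. Summing over the legs of $\pi(u,z)$ shows that $\pi(0,u)+\pi(u,z)-\pi(0,z)$ is a signed sum of at most $d^2$ rectangles.

Subtract this from the same expression for $z'$. It follows that the two flows in the statement differ by a signed sum of at most $2d^2$ rectangles. Each interval splits into at most $2\ell$ dyadic intervals, so the difference is a signed sum of at most $8d^2\ell^2$ dyadic rectangles. Shifting one $\xi_R$ by one changes its law by $1/L$ in total variation. The total change is at most $8d^2\ell^2/L=1/8$. ∎

**Proposition 10.** *If $4\le r\le c\sqrt\tau/\log^4\tau$ and $m\ge C\tau^2(r\log^5\tau)^d$, then $N_\infty(\tau,m,\varepsilon)\ge c\,\tau r^{d-1}\varepsilon^{-2}$.*

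**Proof.** Let $u,z,z'$ be uniform in $V$, independent of each other and of $W$. Define

$$X=W+\pi(0,z),\qquad X'=X+\pi(u,z'),\qquad X''=W+\pi(0,z')+\pi(u,z).$$

The flow $X$ is a unit flow to $z$, and Lemma 7 applies to it with $M=128d^3\ell^4+1$. The other two flows serve only for comparison.

Take an algorithm with at most $T$ queries, where $11\gamma^2Td/r^{d-1}\le1/64$. Write $o(X)$ for its output on $X$. The run on $X$ is independent of $(u,z')$. By (4.1) and (4.2), the runs on $X$ and $X'$ are within total variation $1/8$, jointly with the hidden variables. Hence

$$
\begin{aligned}
\Pr(o(X)=z)&\le\Pr(o(X')=z)+\tfrac18\\
&=\Pr(o(X'')=z')+\tfrac18\\
&\le\Pr(o(X')=z')+\tfrac28\\
&\le\Pr(o(X)=z')+\tfrac38\ \le\ r^{-d}+\tfrac38\ <\ \tfrac23.
\end{aligned}
$$

The equality exchanges the names of $z$ and $z'$, and the next step is Lemma 9. Finding $z$ therefore requires $T\ge c\,r^{d-1}\varepsilon^{-2}$, and Lemma 7 gives the claim. ∎

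## 4.5 Results

Recall that $k,n,\alpha,\kappa,b$ are fixed, that systems satisfy (2.1), and that $\tau\ge\tau_0$ and $\varepsilon\le\varepsilon_0$.

**Theorem 11.** *For each $b\in\{1,2,\dots,\infty\}$,*

$$N_b(\tau,\infty,\varepsilon)=\tilde\Theta\big(\tau^{1+\beta_b/2}\varepsilon^{-2}\big).$$

*In particular, $N_\infty(\tau,\infty,\varepsilon)=\tilde\Theta(\tau^{(d+1)/2}\varepsilon^{-2})$.*

**Proof.** Combine Propositions 3 and 8 with Proposition 10 for $r=\lfloor c\sqrt\tau/\log^4\tau\rfloor$. ∎

**Theorem 12.** *Let $m$ be finite.*

*(a) $N_\infty(\tau,m,\varepsilon)=\tilde O(\min\{m^2\tau\varepsilon^{-2},\ m\tau^3\varepsilon^{-4}\})$, with a constant polynomial in $k,n,1/\kappa,1/(1-\alpha)$.*

*(b) If $m\ge\tau^3$, then $N_\infty(\tau,m,\varepsilon)=\tilde\Omega(\min\{m\tau^{-3/2},\ \tau^{(d+1)/2}\}\,\varepsilon^{-2})$.*

*(c) For finite $b$ and $m=\lceil C\tau^2\log^d\tau\rceil$,*

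$$N_b(\tau,m,\varepsilon)=\tilde\Theta(\tau^{1+\beta_b/2}\varepsilon^{-2}),\qquad N_\infty(\tau,m,\varepsilon)=\tilde O(\tau^5\varepsilon^{-2}).$$

**Proof.** Part (a) is Proposition 5. Part (c) follows from Propositions 3, 5 and 8.

For (b), let $\rho=\min\{\sqrt\tau,(m/\tau^2)^{1/d}\}$. Apply Proposition 10 with $r=\lfloor c\rho/\log^5\tau\rfloor$, which is at least $4$ for large $\tau$ because $m\ge\tau^3$. This gives $\tilde\Omega(\tau\rho^{d-1}\varepsilon^{-2})$. If $\rho=\sqrt\tau$, then $\tau\rho^{d-1}=\tau^{(d+1)/2}$. Otherwise $\tau\rho^{d-1}=m/(\tau\rho)\ge m\tau^{-3/2}$. ∎

## 4.6 Further Discussions

Taking $m=\lceil\tau^{2+d/2}\rceil$ with $d$ large in Theorem 12(b) shows that the exponent of $m$ in part (a) is optimal in the following sense. For fixed $\varepsilon$, no upper bound of order $m^\theta\tau^q$, with $\theta<1$ and $q$ independent of $d$, holds for all $d$.

Q-learning, Sarsa and approximate policy iteration on the aggregated states are all learners with $b=\infty$. No choice of step sizes or exploration rules lets them beat Theorem 11.

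The one-batch procedure estimates the average profit $\sum_{i,a}\lambda_{ia}F_{ia0}(\lambda)$ of every policy. In the manner of [13], it therefore also finds a policy within $\varepsilon$ of the best average profit, in $\tilde O(\tau^{1+d/2}\varepsilon^{-2})$ periods. So, with arbitrarily many true states, settling for a self-enforcing policy saves at most a factor $\tilde O(\sqrt\tau)$ in worst-case data.

# Chapter 5. Conclusions

For a fixed aggregated state space, and under the mixing and frequency assumption (2.1), we determined the worst-case amount of data needed to find an approximately self-enforcing policy, up to logarithmic factors. With unrestricted hidden information, the task costs nearly as much as searching all policies. With a bounded number of true states, continued learning removes the dimension from the exponent of the mixing time, and no fixed number of batches does so.

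Three limits remain. The constants in Theorem 11 and in the lower bounds may depend badly on $d$. Parts (a) and (b) of Theorem 12 differ by fixed powers of $\tau$ and $1/\varepsilon$, and the procedure behind (a) is efficient only in its use of data. Finally, our results do not bound the profit that a self-enforcing policy earns.

# Appendix A. Hopf's Theorem and the Proof of Lemma 6

We use Hopf's theorem (see Milnor 1965 [11]): for $d\ge2$, two continuous maps $S^{d-1}\to S^{d-1}$ are homotopic if and only if they have the same degree. For Lipschitz maps the homotopy can be taken Lipschitz, by approximating it and renormalizing. In particular, a Lipschitz map of degree zero from the boundary of a $d$-cube to $S^{d-1}$ extends to a Lipschitz map from the cube to $S^{d-1}$.

Give $\Omega$ diameter $\delta$. For $d=1$, center $K_0$ at the origin. Let $v$ equal $1$ to the left of $K_z$, equal $-1$ to its right, and be linear on $K_z$. Then (a)–(d) hold with $v_0(y)=-y/|y|$. Assume from now on that $d\ge2$.

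**Refining the flow.** Split each cell into $M^d$ small cubes, indexed by $\{1,\dots,M\}^d$. If $q\le M$ units cross a face of a cell, send one unit through each of its *ports* $j=1,\dots,q$. Port $j$ is the small face whose $d-1$ tangential indices all equal $j$. The unit supplied at $0$ uses port $1$ of a fixed outer face of $K_0$. This *entry port* belongs to the corner small cube of $\Omega$. Position $\Omega$ so that this small cube is centered at the origin.

Within each cell, pair the entering ports with the leaving ports by a fixed rule. Route a pair $(j,j')$ in three pieces: straight from the first port to the cube $(j,\dots,j)$, then coordinate by coordinate to $(j',\dots,j')$, then straight to the second port. In $K_z$ one entering port is left over, and its route ends at its diagonal cube.

Every small cube on a route has an index equal to the number of one of that route's ports. At most $2d$ ports of a cell share a number, so at most $2d^2$ routes visit any small cube. The refined flow is therefore bounded by $6d^2$. It is conserved at all small cubes except one, which lies in $K_z$.

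**The map inside $\Omega$.** Fix $e\in S^{d-1}$. For each coordinate direction and each integer $|q|\le6d^2$, fix a Lipschitz map from a small face normal to that direction into $S^{d-1}$. It equals $e$ on the boundary of the face, and is constant if $q=0$. It has degree $(-1)^dq$ when the face is oriented as part of the boundary of the cube on its positive side. Use this map on each small face whose flow in the positive direction is $q$.

The two cubes at a face orient it oppositely. So the degree on the boundary of any small cube is $(-1)^d$ times its net inflow. Where this is zero, extend the map into $S^{d-1}$ by Hopf's theorem. On the one remaining cube, extend it radially into the unit ball, with value $0$ at the center.

Fix one extension for each pattern of face flows. The number of patterns is bounded in terms of $d$, and a small cube has side $\Theta(1/(Mr))$. Hence $v$ is $CMr$-Lipschitz on $\Omega$, and (c) holds.

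**The map outside $\Omega$.** On $\partial\Omega$, we have $v=e$ except on the entry port. Radial projection from the origin turns this boundary map into a Lipschitz map $\psi:S^{d-1}\to S^{d-1}$ that does not depend on $r$, $M$ or the flow. Its degree is $(-1)^d$, which is the degree of the antipodal map.

Put $v_0(y)=\psi(y/|y|)$ for $0<|y|\le\delta$, and $v_0(y)=-y/|y|$ for $|y|\ge2\delta$. Between these radii use a fixed Lipschitz homotopy. Then $|v_0(y)-v_0(y')|\le C|y-y'|/|y|$. Set $v=v_0$ outside $\Omega$, where $|y|$ is at least half the side of a small cube. The two definitions agree on $\partial\Omega$. This proves (a) and (d).

Finally, let $\lambda\in\Lambda$ lie outside the interior of $K_z$, so that $|v(\lambda)|=1$. If $|\lambda|\le2\delta$, take $\mu=\lambda+\delta v(\lambda)$, which lies in $\Lambda$. Otherwise take $\mu=0$. In both cases $\langle v(\lambda),\mu-\lambda\rangle\ge\delta$, which proves (b). ∎
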